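# Scaled Deep ResNets Learn Sparse Parities Beyond the Kernel Barrier at Vanishing KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization guarantees for gradient flow on infinitely deep and wide ResNets do not improve on kernel methods. We prove a separation on the noisy $k$-sparse parity problem in dimension $d$, where every kernel method needs $\Omega(d^k)$ samples. We train all layers of a normalized, scaled mean-field ResNet together, from Gaussian initialization, on the empirical squared loss with early stopping. For every fixed $k\ge5$, plain gradient flow asymptotically reaches the Bayes error from $d^{k-1+\varepsilon}$ samples. With a Kullback–Leibler (KL) penalty on the predictor, $d^{(k+3)/2+\varepsilon}$ samples suffice. We identify the learned representation: the residual stream amplifies the $k$ relevant coordinates by a polynomial factor. Meanwhile the KL divergence of every layer from its initialization tends to zero. The proof rests on a uniform convergence estimate for a two-time Gram functional over an infinite-dimensional family of encoders.

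## 1 Introduction

In the limit of infinite depth and width, a ResNet becomes an ODE driven by a family of parameter distributions (Lu et al., 2020; Ding et al., 2022). Chen et al. (2024) began the generalization analysis of the trained limit. Their model has a scale $\alpha$ on the encoder and a scale $\beta$ on the predictor. For fixed $\alpha$ and large $\beta$, they control a Gram matrix, bound the KL divergence from initialization, and derive an $O(1/\sqrt n)$ bound.

That analysis keeps the Gram matrix close to its initial value and uses only the predictor's part of it. It therefore cannot show that the encoder helps. Chen et al. ask which features can be learned. They propose sparse parity as a test case, where they expect that the parameter distribution may move far in KL divergence. This leads to our question:

> *Can gradient flow on an infinitely deep ResNet learn features that beat every kernel, and must it move far from initialization to do so?*

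We show that it can, and that it need not. We exchange the roles of the two scales, taking $\beta=1$ and $\alpha$ large. Each block then stays linear in its parameters, but the composition of the blocks expands the relevant coordinates exponentially in depth.

Our contributions are as follows.

- Gradient flow on a fixed training set learns $k$-sparse parity from $d^{k-1+\varepsilon}$ samples. It uses no layerwise training, fresh batches or injected noise.
- We compute the force that limits this analysis: the predictor memorizes each example and pulls its features back to where they were. A KL penalty erases this memory and gives $d^{(k+3)/2+\varepsilon}$ samples, about the square root of the kernel requirement.
- In both cases we determine the learned features and prove that the KL divergence vanishes.

Our model differs from that of Chen et al. in three further ways. The stream is normalized, there are no biases, and the predictor's activation has Hermite rank $k$.

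## 2 Related Work

### 2.1 Infinite-width, infinite-depth ResNets

Lu et al. (2020) and Ding et al. (2022) study optimization in this limit. Barboni et al. (2022) prove local convergence for blocks in a reproducing kernel Hilbert space. Chizat (2025) identifies the *lazy ODE regime* $\alpha\to\infty$, in which the blocks linearize while the network remains nonlinear. He proves error bounds for a fixed number of training steps. Our Lemma 4.1 is a version of that linearization over a polynomially long horizon. These works do not give a sample complexity separation from kernels, and we know of none for the trained mean-field ResNet.

### 2.2 Learning beyond kernels

Allen-Zhu and Li (2019) separate three-layer ResNets from kernels. Daniely (2026) learns hierarchical models by layerwise training of ResNets. For gradient flow on a fixed sample, the closest result is that of Mahankali et al. (2023). They learn a quartic target with a two-layer network from $d^{3.1}$ samples, against $d^4$ for inner-product kernels.

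### 2.3 Sparse parity

For two-layer networks, Barak et al. (2022) use $\tilde O(d^{k+1})$ samples. Kou et al. (2024) use $\tilde O(d^{k-1})$ with online sign SGD, matching the exponent conjectured by Abbe et al. (2023). Fewer samples suffice with a sparse, axis-aligned initialization (Edelman et al., 2023). Mean-field Langevin dynamics needs only $O(d)$ samples, with an exponential bound on the running time (Suzuki et al., 2023). So we do not claim the smallest exponent among all algorithms. Our subject is what a deep encoder can learn while all weights stay near initialization.

The exponent $k/2$ is familiar from tensor unfolding (Montanari and Richard, 2014), landscape smoothing (Damian et al., 2023) and overparameterized tensor PCA (Ding et al., 2025). Our Gram functional is a two-time form of kernel-target alignment (Cristianini et al., 2001).

## 3 From Discrete to Continuous ResNet

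### 3.1 Problem setting

Fix $k\ge5$, $\kappa\in(0,1]$ and $0<\varepsilon\le 1/(2k)$, and let $d$ be large. Given samples $(x_i,y_i)_{i\le n}$, we train on
$$\widehat L=\frac1{2n}\sum_i(f(x_i)-y_i)^2$$
and evaluate $L_{0-1}(f)=\mathbb P(yf(x)\le0)$.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $k,\kappa,\varepsilon$ and the activations. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it has probability at least $1-d^{-D}$ for large $d$. Norms of matrices and tensors are Hilbert–Schmidt unless marked otherwise, and $A:B=\operatorname{tr}(A^\top B)$.

### 3.2 ResNets in the infinite depth and width limit

Consider the ResNet whose $l$-th layer adds $\frac{\alpha}{ML}\sum_m u_{lm}\sigma_0(w_{lm}\cdot z_l)$ to $z_l$ and rescales the result to unit length. We study its mean-field model:
$$
\partial_sZ_\nu=\alpha\,(I-Z_\nu Z_\nu^\top)\int u\,\sigma_0(w\cdot Z_\nu)\,\mathrm d\nu^s(u,w),\qquad Z_\nu(x,0)=x,
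$$
$$
f_{\tau,\nu}(x)=\beta\int a\,\sigma_1(w\cdot Z_\nu(x,1))\,\mathrm d\tau(a,w).
$$
Write $\theta=(u,w)\in\mathbb R^{2d}$ and $\omega=(a,w)\in\mathbb R^{d+1}$.

#### 3.2.1 Parameter evolution

We run the Wasserstein gradient flow of $\widehat L+\lambda\alpha\,\mathrm{KL}(\tau\|\tau_0)$ with $\lambda\in\{0,1\}$, and measure time in units of $1/\alpha$. By a solution we mean the laws of particles satisfying
$$
\mathrm d\theta=-\frac1\alpha\nabla_\theta\frac{\delta\widehat L}{\delta\nu}(\theta,s)\,\mathrm dt,\qquad
\mathrm d\omega=-\frac1\alpha\nabla_\omega\frac{\delta\widehat L}{\delta\tau}(\omega)\,\mathrm dt-\lambda\omega\,\mathrm dt+\sqrt{2\lambda}\,\mathrm d\mathsf B_t,
\tag{1}
$$
where $\mathsf B$ is a Brownian motion. The case $\lambda=0$ is the gradient flow used by Chen et al. (2024). We write $f_t=f_{\tau_t,\nu_t}$.

Training stops when the training features have moved by a prescribed amount:
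$$
T=\inf\Big\{t:\ \frac1n\sum_i|Z_{\nu_t}(x_i,1)-x_i|^2\ge\rho_*^2\Big\},\qquad \rho_*=d^{-\frac38-\frac1{8k}}.
$$

### 3.3 Assumptions

**Assumption 3.1 (Data).** The samples are i.i.d., with $x=\xi/\sqrt d$ and $\xi$ uniform on $\{\pm1\}^d$. The label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid x]=\kappa\chi_S(x)$, where $\chi_S(x)=\prod_{j\in S}\xi_j$ and $S$ is an unknown set of size $k$. We take $n\le d^k$ and
$$
n\ge d^{k-1+\varepsilon}\ \text{ if }\lambda=0,\qquad n\ge d^{(k+3)/2+\varepsilon}\ \text{ if }\lambda=1.
$$

Since $k\ge5$, both cases have $n\ge d^{(k+3)/2+\varepsilon}\ge d^{4+\varepsilon}$.

**Assumption 3.2 (Initialization and scaling).** The measures $\tau_0$ and $\nu_0^s$ are standard Gaussian. We take $\beta=1$ and $\alpha\ge d^{C_0}$ for a sufficiently large constant $C_0$.

**Assumption 3.3 (Activations).** The functions $\sigma_0,\sigma_1$ and all their derivatives are bounded, and their normalized Hermite coefficients $\mu_m$ decay geometrically. The function $\sigma_0$ is odd with $2\mu_1(\sigma_0)^2=1$. The function $\sigma_1$ has the parity of $k$, with $\mu_m(\sigma_1)=0$ for $m<k$ and $(k+1)\mu_k(\sigma_1)^2=1$.

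**Remark.** Up to constant factors, one can take $\sigma_0=\sin$ and the Hermite function $\sigma_1(t)=e^{t^2/2}(\mathrm d/\mathrm dt)^ke^{-t^2}$.

## 4 Main results

We first reduce training to an equation for the encoder. We then estimate the three forces in that equation and deduce the KL and generalization bounds. All proofs are in Appendix C.

Assume $S=[k]$ without loss of generality. Let $P$ be the projection onto these coordinates, and set $Q=I-P$, $x_\perp=Qx$ and $\xi_S=P\xi$. We identify $k\times k$ matrices with matrices $A=PAP$.

### 4.1 The two-time Gram functional

On the unit sphere, the tangent kernels of a block and of the predictor are $K_0(z\cdot z')I$ and $K_1(z\cdot z')$, where $K_j(t)=\sum_m(m+1)\mu_m(\sigma_j)^2t^m$. Thus
$$
K_0(t)=\sum_{m\text{ odd}}b_mt^m\ \text{ with }b_1=1,\qquad K_1(t)=t^k+O(t^{k+2}).
$$

Let $\Phi(z)=(\sqrt{b_m}\,z^{\otimes m})_m$. A *field* is a map $U(z)=U\Phi(z)$, where $U$ is a Hilbert–Schmidt operator into $\mathbb R^d$. Matrices are linear fields with their usual norm. An *encoder* is a family $V=(V_s)_{s\in[0,1]}$ of fields, with $\|V\|^2=\int\|V_s\|^2\mathrm ds$. Its output $Z_V(x)$ is the time-one solution of $\partial_sZ=(I-ZZ^\top)V_s(Z)$ started at $x$.

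We write $V\equiv V'$ if each $V_s-V_s'$ equals a constant multiple of the identity on the sphere. Equivalent encoders have the same flow. Let $\|V\|_\circ$ be the smallest norm in the class of $V$.

For $\vartheta\in[0,1]$ put $K^\vartheta(t)=\vartheta^{-k}K_1(\vartheta t)$, with $K^0(t)=t^k$. Define
$$
\Gamma^\vartheta(V,V')=\frac1{n^2}\sum_{i,j}y_iy_j\,K^\vartheta\big(Z_V(x_i)\cdot Z_{V'}(x_j)\big).
$$
For $V=V'$ and $\vartheta=1$, this is $y^\top G_2y/n^2$, where $G_2$ is the predictor Gram matrix of Chen et al. at $\tau_0$. We write $\nabla_1$ for the gradient in the first argument.

**Definition.** An encoder is *admissible* if $V_s\equiv\gamma P+B+W_s$, where $\gamma\ge-1$, $B$ is a $k\times k$ matrix, and
$$
\rho:=\frac{e^\gamma}{\sqrt d}\le\rho_*,\qquad \|B\|\le\frac{d^{\varepsilon/2}e^{4\gamma}}d,\qquad\|W\|\le\frac{d^{\varepsilon/2}e^{3\gamma}}d.
$$
A pair $(V,V')$ is admissible if both encoders are admissible and $\gamma'\le\gamma+1$. Primes always refer to $V'$.

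Since $e^{4\gamma}\le d^{1/2-1/(2k)}$, admissible pairs satisfy
$$
\|B\|+\|B'\|+e^\gamma(\|W\|+\|W'\|)=o(d^{-1/2}),\qquad\rho'\lesssim\rho\le d^{-3/8}.\tag{2}
$$

**Lemma 4.1 (Reduction).** There is a path of encoders $V_t$ with $V_0=0$ for which the following holds, as long as $t\le d^{2k}$ and the path has remained admissible. With $\vartheta=e^{-\lambda(t-t')}$, and uniformly in unit vectors $x$,
$$
\dot V_t=\int_0^t\vartheta^{k+1}\nabla_1\Gamma^\vartheta(V_t,V_{t'})\,\mathrm dt'+O(d^{-4k}),\tag{3}
$$
$$
\alpha f_t(x)=\int_0^t\frac{\vartheta^{k+1}}n\sum_jy_jK^\vartheta\big(Z_{V_t}(x)\cdot Z_{V_{t'}}(x_j)\big)\,\mathrm dt'+O(d^{-4k}),\tag{4}
$$
and $Z_{\nu_t}(x,1)=Z_{V_t}(x)+O(d^{-4k})$. Moreover, $\mathrm{KL}(\tau_t\|\tau_0)$ and $\sup_s\mathrm{KL}(\nu_t^s\|\nu_0^s)$ are at most $\alpha^{-1/2}$.

### 4.2 Signal, noise and memorization

The next estimates are uniform in $\vartheta$, so we drop that superscript. Split $\Gamma=\Gamma_{\rm off}+\Gamma_{\rm diag}$ into the terms with $i\ne j$ and with $i=j$. Let $\Gamma_{\rm pop}$ be the expectation of a single summand $y_1y_2K(Z_V(x_1)\cdot Z_{V'}(x_2))$.

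**Lemma 4.2 (Signal).** For an admissible pair,
$$
\nabla_1\Gamma_{\rm pop}(V,V')\equiv k!\,\kappa^2(\rho\rho')^k\,(\varphi P+G+R).
$$
The scalar $\varphi=1+O(d^{-1/2})$ and the traceless $k\times k$ matrix $G$ do not depend on depth, and
$$
\|G\|\le2\|B\|+2\|B'\|+O(\|W\|+\|W'\|),\qquad
\|R\|\lesssim\frac{\|W\|}{\sqrt{2+\gamma}}+\frac{\|W'\|}{\sqrt{2+\gamma'}}+\frac{e^{3\gamma}}d.
$$

The term $\varphi P$ expands the relevant coordinates. The term $G$ mixes them and can amplify errors, so its explicit constants matter.

**Lemma 4.3 (Noise).** W.o.p., simultaneously for all admissible pairs and all $\vartheta$,
$$
\big\|\nabla_1\big(\Gamma_{\rm off}-(1-\tfrac1n)\Gamma_{\rm pop}\big)(V,V')\big\|\le(\rho\rho')^k\,e^\gamma/d.
$$
For each fixed $x$ in the cube, w.o.p. and with the same uniformity,
$$
\Big|\frac1n\sum_jy_jK(Z_V(x)\cdot Z_{V'}(x_j))-\mathbb E_{x',y'}\big[y'K(Z_V(x)\cdot Z_{V'}(x'))\big]\Big|\le\frac{d^{\varepsilon/8-k/2}}{\sqrt n}.
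$$

**Lemma 4.4 (Memorization).** W.o.p., for all admissible pairs,
$$
\nabla_1\Gamma_{\rm diag}(V,V')\equiv-\frac{K'(1)}n\rho(\rho-\rho')P+O\Big(\frac{\rho^2\zeta}n\Big),
$$
where $\zeta=\|B\|+\|B'\|+\|W\|+\|W'\|+\rho^2$. Also,
$$\|\nabla_1\Gamma_{\rm diag}(V,V')\|\lesssim e^{2\gamma}\|V-V'\|_\circ/n.$$

**Remark.** While $\gamma$ is of order one, the signal has size $d^{-k}$ and the restoring force of Lemma 4.4 has size $1/(nd)$. These balance at $n=d^{k-1}$. When $\lambda=1$, only recent times contribute to (3), and the restoring force becomes negligible.

### 4.3 Learned features and KL divergence

**Theorem 4.5.** Under Assumptions 3.1–3.3, the following hold w.o.p.

1. We have $T\lesssim d^{k/2}$ if $\lambda=0$, and $T\lesssim d^k$ if $\lambda=1$.
2. For every $x$ in the cube,
$$Z_{\nu_T}(x,1)=x+\frac{d^{(k-1)/(8k)}}{\sqrt k}\,Px+O(d^{-1/2}).$$
3. For all $t\le T$ and $s\in[0,1]$, both $\mathrm{KL}(\tau_t\|\tau_0)$ and $\mathrm{KL}(\nu_t^s\|\nu_0^s)$ are at most $\alpha^{-1/2}$.

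### 4.4 Generalization bound

**Theorem 4.6 (Generalization).** Under Assumptions 3.1–3.3, fix $D>0$. W.o.p.,
$$
L_{0-1}(f_T)\le\frac{1-\kappa}2+d^{-D},
$$
and there is a scalar $c_T>0$ with $\mathbb E_x\,(f_T(x)/c_T-\chi_S(x))^2\le2d^{-\varepsilon/2}$.

Here $(1-\kappa)/2$ is the Bayes error. The second conclusion can be compared directly with the standard dimension bound (see Hsu, 2021).

**Proposition 4.7.** Suppose a predictor $\hat f$ lies in a space of dimension at most $n$ that depends on the training inputs but not on the labels. This includes every rescaled kernel predictor. Then the average over $S$ of $\mathbb E(\hat f-\chi_S)^2$ is at least $1-n/\binom dk$.

## 5 Conclusion

An infinitely deep ResNet trained end to end can learn features that beat every kernel while its KL divergence from initialization vanishes. A small KL divergence therefore does not imply kernel behaviour.

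Our results concern the mean-field model at an early stopping time. At that time the output is still small, and the squared training loss is close to its initial value. It is the sign and shape of the output that have been learned. We do not analyze the limit $t\to\infty$ or the case $\alpha=O(1)$, and we do not prove that $d^{k-1}$ samples are necessary for the unregularized flow.

## A Overview of Appendix

Appendix B gives estimates on the cube, on fields and on the encoder ODE. Appendix C proves the results of Section 4 in order.

We use complex arguments in order to apply Cauchy's estimates. Dot products remain bilinear. We write $\langle z\rangle=(z\cdot z)^{1/2}$ for the holomorphic extension of the Euclidean norm near the real unit sphere, and $|z|$ for the Hermitian norm. Throughout, $c>0$ is a sufficiently small constant.

## B Useful Estimations

### B.1 Useful lemmas

**Lemma B.1.** Let $F$ be holomorphic and bounded by $M$ on $\{\eta\in\mathbb C^k:|\eta|\le c\}$. For $\rho=o(1)$,
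$$
\mathbb E[\chi_S F(\rho\xi_S)]=\rho^k\big(\partial_1\cdots\partial_kF(0)+O(\rho^2M)\big).
$$
The left side is the integral of $F$ against a complex measure on that ball. This measure does not depend on $F$ and has total variation $O(\rho^k)$.

*Proof.* Only monomials that are odd in every variable survive the expectation. Apart from $\eta_1\cdots\eta_k$, they have degree at least $k+2$. Both claims follow from Cauchy's formula on the polydisc of radius $c/\sqrt k$. ∎

**Lemma B.2.** Let $F$ be odd, holomorphic and $O(1)$ on the complex $c$-neighbourhood of the unit sphere of $\operatorname{range}Q$. Then $\mathbb E|F(x_\perp)|^2\lesssim1/d$.

*Proof.* By Cauchy's estimates, the first two directional derivatives of $F$ are $O(1)$. Flipping coordinate $j$ changes $F$ by $-2x_j\partial_jF+O(1/d)$. The squares of these changes sum to $O(1/d)$. Since $\mathbb EF=0$, the Efron–Stein inequality gives the claim. ∎

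We also use two moment inequalities for Hilbert-valued functions of i.i.d. variables $X_i$. For $p\ge2$,
$$
\Big\|\sum_ih(X_i)\Big\|_{L^p}\le C_p\sqrt n\,\|h\|_{L^p},\qquad
\Big\|\sum_{i\ne j}h(X_i,X_j)\Big\|_{L^p}\le C_p\,n\,\|h\|_{L^p},\tag{5}
$$
provided $h$ has mean zero in each argument. They follow by applying Burkholder's inequality once and twice, respectively.

### B.2 Estimation of fields

Put $\tilde\Phi(z)=\langle z\rangle\Phi(z/\langle z\rangle)$ and $\tilde U=U\tilde\Phi$. Since the $b_m$ decay geometrically, $\tilde\Phi$ is holomorphic and bounded on a complex neighbourhood of the sphere, with constants independent of $d$. If $\partial_sz=\tilde V_s(z)$ and $z_0=x$, then $Z_V(x)=z_1/\langle z_1\rangle$.

**Lemma B.3.** Let $\|U\|\le1$ and let $U_1$ be the linear part of $U$.

1. We have $\mathbb E|\tilde U(x_\perp)|^2+\mathbb E\|\nabla\tilde U(x_\perp)-U_1\|^2\lesssim1/d$.
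2. The linear functional
$$\Lambda(U)=\mathbb E\big[P:\nabla\tilde U(x_\perp)-k\,x_\perp\cdot\tilde U(x_\perp)\big]$$
is represented by a field equivalent to $P+O(1/d)$.

*Proof.* Let $e=x_\perp/|x_\perp|$ and let $e'$ be an independent copy. Since $|x_\perp|=1-O(1/d)$, homogeneity lets us replace $x_\perp$ by $e$.

(1) For $j\ge1$, the second-moment operator of $e^{\otimes j}$ has operator norm $O(1/d)$. This is immediate for $j=1$. For $j\ge2$, its Hilbert–Schmidt norm is $(\mathbb E(e\cdot e')^{2j})^{1/2}\lesssim1/d$. Apply this to each homogeneous term of $U(e)$, $\nabla U(e)e$ and $\nabla U(e)-U_1$. Then use $\nabla\tilde U(e)=\nabla U(e)(I-ee^\top)+U(e)e^\top$.

(2) The representing field is
$$v\mapsto Pv\;\mathbb EK_0'(e\cdot v)-k\,\mathbb E[e\,K_0(e\cdot v)].$$
For $j\ge4$ we have $\|\mathbb Ee^{\otimes j}\|^2=\mathbb E(e\cdot e')^j\lesssim d^{-2}$. So, up to norm $O(1/d)$, the field is
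$$Pv+\frac{3b_3|Qv|^2Pv-kQv}{d-k}.$$
On the sphere $|Qv|^2=1-|Pv|^2$, and $Q\equiv-P$. Hence the fraction is equivalent to a field of norm $O(1/d)$. ∎

### B.3 Prior estimation of the ODE

Fix $\gamma$ and $B$ from an admissible encoder. Start the ODE at $x_\perp+e^{-\gamma}\eta$ with $\eta\in\mathbb C^k$. Points of the cube correspond to $\eta=\rho\xi_S$. The ODE reads
$$
z_s=\bar z_s+\int_0^se^{(s-r)(\gamma P+B)}W_r\tilde\Phi(z_r)\,\mathrm dr,\qquad\bar z_s=x_\perp+e^{-\gamma(1-s)}e^{sB}\eta.\tag{6}
$$

**Lemma B.4.** Let $W,\eta,x_\perp$ be complex, with $\|W\|\le ce^{-\gamma}$, $|\eta|\le c$, and $x_\perp$ within distance $c$ of the unit sphere of $\operatorname{range}Q$. Then $z_s$ is holomorphic in these variables and odd in $(\eta,x_\perp)$. Moreover, $|z_s-\bar z_s|\lesssim e^\gamma\|W\|$.

*Proof.* The integral in (6) has size and Lipschitz constant $O(e^\gamma\|W\|)=O(c)$. Picard iteration therefore converges uniformly. It preserves holomorphy and oddness. ∎

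For an admissible encoder, let $J_{s,s'}$ be the Jacobian of $z_s\mapsto z_{s'}$. Put $E_r=B+\nabla\tilde W_r(z_r)$ and $H(r)=P+e^{-\gamma r}Q$. Duhamel's formula and (2) give, in operator norm,
$$
e^{-\gamma(s'-s)}J_{s,s'}=H(s'-s)+\int_s^{s'}H(s'-r)E_rH(r-s)\,\mathrm dr+O(1/d).\tag{7}
$$

The next lemma is the source of uniform convergence. View $\mathbf w=(W,W')$ as a vector in a Hilbert space. For a Hilbert-valued power series $F(\mathbf w)=\sum_qT_q[\mathbf w^{\otimes q}]$, define
$$
[F]=\sum_qr_0^q\|T_q\|,\qquad r_0=c\,d^{-1/2}e^{-\gamma},
$$
using the Hilbert–Schmidt norms of the coefficients. For a family $F_s$ indexed by depth, use $\sup_s\|T_{q,s}\|$ in place of $\|T_q\|$.

**Lemma B.5.** Fix $\gamma,B,\gamma',B'$ from an admissible pair, $x_\perp,x'_\perp$ from the cube, and $|\eta|,|\eta'|\le c$. Let $Z,Z'$ be the normalized outputs of (6). As a series in $(W,W')$,
$$
[K(Z\cdot Z')]\lesssim\big(|x_\perp\cdot x_\perp'|+|\eta||\eta'|+d^{-1/2}\big)^k.
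$$

*Proof.* The norm $[\cdot]$ is complete and obeys the following rules.

- Both $[F\otimes F']$ and $[F\cdot F']$ are at most $[F][F']$.
- We have $[\int\langle W_s,F_s\rangle\mathrm ds]\le r_0[F]$, because the depth and output indices of $F$ become one new input index.
- Applying the previous rule to each of the $d$ output coordinates gives $[\int M_sW_sF_s\,\mathrm ds]\le\sqrt d\,r_0\sup_s\|M_s\|_{\rm op}[F]$ for fixed matrices $M_s$.

Write $z_s=\bar z_s+\Delta_s$. If $[\Delta]=O(c)$, the binomial series gives $[\langle z\rangle^{\pm1}]\le1+O(c)$. Hence $\Delta\mapsto\tilde\Phi(\bar z+\Delta)$ is bounded and Lipschitz for $[\cdot]$. By the third rule, (6) is a contraction with constant $O(\sqrt d\,r_0e^\gamma)=O(c)$. Thus $[\Delta]$ and $[\Delta']$ are $O(c)$, and $[Z],[Z']\le1+O(c)$.

Next,
$$z_1\cdot z_1'-\bar z_1\cdot\bar z_1'=z_1'\cdot\Delta_1+\bar z_1\cdot\Delta_1'.$$
By (6), the first term on the right equals
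$$\int_0^1\big\langle W_s,\ e^{(1-s)(\gamma P+B^\top)}z_1'\otimes\tilde\Phi(z_s)\big\rangle\,\mathrm ds.$$
The second rule, which carries no factor $\sqrt d$, bounds this by $O(r_0e^\gamma)=O(d^{-1/2})$. The other term is bounded in the same way. Therefore
$$[Z\cdot Z']\lesssim|x_\perp\cdot x_\perp'|+|\eta||\eta'|+d^{-1/2}.$$
Finally, $K(t)/t^k$ is a power series with radius of convergence greater than one, and $[Z\cdot Z']\le1+O(c)$. The first rule finishes the proof. ∎

## C Main Results

### C.1 Gradient flow

*Proof of Lemma 4.1.* In this proof $C$ denotes constants independent of $C_0$. Write
$$h(z,\omega)=a\sigma_1(w\cdot z),\qquad \phi(z,\theta)=u\sigma_0(w\cdot z),\qquad r_i=y_i-f_t(x_i).$$
Let $\hat z_i(s)$ be the true hidden states, and let $\hat p_i(s)$ be the tangential gradient of $\alpha f_t(x_i)$ with respect to $\hat z_i(s)$. The true block is $\hat V_{t,s}=\alpha\,\mathbb E\phi(\cdot,\theta_t(s))$. Define
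$$
V_{t,s}(z)=\int_0^t\frac1n\sum_ir_i\,\hat p_i(s)\,K_0(\hat z_i(s)\cdot z)\,\mathrm dt'.
$$
We work on an interval where $|f_t|\le1$ and $\hat V_{t,s}$ is within distance $1$ of $V_{t,s}$ in $C^1$ of the sphere. Both bounds are improved below, so by continuity they persist.

*Predictor.* Let $\omega^\circ$ solve (1) without the loss term, with the same initial value and Brownian motion. It is a stationary Gaussian process with correlation $\vartheta$ between times $t$ and $t'$. We have
$$
\omega_t-\omega_t^\circ=\frac1\alpha\int_0^t\frac\vartheta n\sum_jr_j\nabla_\omega h(\hat z_j(1),\omega_{t'})\,\mathrm dt'.
$$
Since $|\nabla_\omega h|\lesssim1+|\omega|$, this difference is $O(d^C/\alpha)$ in each fixed $L^p$. Mehler's formula gives
$$\mathbb E\big[\nabla_\omega h(z,\omega_t^\circ)\cdot\nabla_\omega h(z',\omega_{t'}^\circ)\big]=K_1(\vartheta\,z\cdot z').$$
Also $\mathbb Eh(z,\omega_t^\circ)=0$. A second-order Taylor expansion therefore gives, in $C^1$ of the sphere,
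$$
\alpha\,\mathbb Eh(z,\omega_t)=\int_0^t\frac{\vartheta^{k+1}}n\sum_jr_jK^\vartheta(z\cdot\hat z_j(1))\,\mathrm dt'+O(d^C/\alpha).\tag{8}
$$
In particular, $f_t=O(d^C/\alpha)$ and $r_i=y_i+O(d^C/\alpha)$.

*Blocks.* Admissibility gives $\|V_t\|_\circ\lesssim\log d$. By (8) and Grönwall's inequality, $|\hat p_i(s)|\le d^C$. The velocity field $\mathbf v$ of $\theta$ thus satisfies
$$|\mathbf v|+|\operatorname{div}\mathbf v|\le d^C(1+|\theta|)/\alpha,$$
and so $|\theta_t-\theta_0|\le d^C(1+|\theta_0|)/\alpha$. It follows that
$$
\mathbb E\big[\nabla_\theta\phi(z,\theta_t)\nabla_\theta\phi(z',\theta_t)^\top\big]=K_0(z\cdot z')I+O(d^C/\alpha)
$$
in $C^1$. Differentiating $\hat V$ in time and integrating gives $\hat V_{t,s}-V_{t,s}=O(d^C/\alpha)$ in $C^1$.

By Grönwall's inequality again, the true forward and backward passes are within $O(d^C/\alpha)$ of those computed from $V_t$ and the predictor in (4). This proves (3), (4) and the claim about $Z_{\nu_t}$ once $C_0$ is large.

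*KL divergence.* The map $\theta_0\mapsto\theta_t$ is a diffeomorphism. By change of variables,
$$
\mathrm{KL}(\nu_t^s\|\nu_0^s)=\mathbb E\Big[\frac{|\theta_t|^2-|\theta_0|^2}2-\int_0^t\operatorname{div}\mathbf v\,\mathrm dt'\Big]\le\frac{d^C}\alpha.
$$
The same argument applies to $\tau_t$ when $\lambda=0$. When $\lambda=1$, Girsanov's theorem and data processing bound $\mathrm{KL}(\tau_t\|\tau_0)$ by the time integral of the mean squared loss drift. This is $O(d^C/\alpha^2)$. ∎

### C.2 Estimation of the signal

*Proof of Lemma 4.2.*

**Step 1: reduction to a permanent.** Let $W$ range over the complex ball $\|W\|\le ce^{-\gamma}$. By Lemmas B.1 and B.4,
$$
\Gamma_{\rm pop}=\kappa^2(\rho\rho')^k\Big(\mathbb E\,\partial_{\eta_1}\cdots\partial_{\eta_k}\partial_{\eta_1'}\cdots\partial_{\eta_k'}K(Z\cdot Z')\big|_{\eta=\eta'=0}+O(\rho^2)\Big).
$$
The derivative is a sum over partitions of the $2k$ variables into blocks $I_l\cup I_l'$. The terms are
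$$
K^{(j)}(Z\cdot Z')\prod_{l=1}^j\partial_{I_l}Z\cdot\partial_{I_l'}Z'.
$$
Every factor is bounded and holomorphic in $x_\perp$ and $x_\perp'$.

Under $x_\perp\mapsto-x_\perp$, the first factor is multiplied by $(-1)^{k-j}$ and the $l$-th factor by $(-1)^{|I_l|+1}$. The product of these signs is $+1$. So a term with one odd factor has at least two, and its expectation is $O(1/d)$ by Lemma B.2. The same holds for $x_\perp'$.

In the remaining terms, all $|I_l|$ and $|I_l'|$ are odd, $j\le k$, and $k-j$ is even. If $j<k$, then $K^{(j)}(t)=O(t^2)$, and Lemma B.2 again gives $O(1/d)$. If $j=k$, all these sets are singletons and $K^{(k)}(t)=k!+O(t^2)$. Thus the expectation equals
$$k!\,\mathbb E\operatorname{perm}(\partial_bZ\cdot\partial_{b'}Z')_{b,b'}+O(1/d).$$

Now $\partial_bZ=(\partial_bz_1-Z(Z\cdot\partial_bz_1))/\langle z_1\rangle$. The projection term contributes two odd factors to each inner product, so it can also be dropped. The same holds for $Z'$.

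Put $Y_s=e^{-\gamma s}J_{0,s}P$, evaluated at $\eta=0$, so that $Y_1=\partial_\eta z_1$. We obtain
$$
\Gamma_{\rm pop}=k!\,\kappa^2(\rho\rho')^k\big(\Pi+O(\rho^2)\big),\qquad
\Pi=\mathbb E\,\frac{\operatorname{perm}(Y_1'^\top Y_1)}{\langle z_1\rangle^k\langle z_1'\rangle^k}.
$$
The remainder is holomorphic on a ball of radius $ce^{-\gamma}$. By Cauchy's estimate, its gradient at an admissible $W$ is $O(\rho^2e^\gamma)=O(e^{3\gamma}/d)$.

**Step 2: differentiating $\Pi$.** Let $W$ now be admissible, and keep $\eta=0$. By (2), (6) and Lemma B.3, $z_s-x_\perp$ is $O(d^{-1/2})$ uniformly and $O(1/d)$ in $L^2$. The same holds for $z_s'-x_\perp'$.

We pair the depth-$s$ component of the gradient with a field $U$ of norm at most one. Note that $\|\tilde U(z_s)\|_{L^2}\lesssim d^{-1/2}$. The variations are
$$
\delta z_1=J_{s,1}\tilde U(z_s),\qquad
\delta Y_1=e^{-\gamma(1-s)}J_{s,1}\nabla\tilde U(z_s)Y_s+O\big(e^\gamma\|W\|\,|\tilde U(z_s)|\big).
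$$
The last error comes from $\nabla^2\tilde W$ and is $O(1/d)$ in $L^1$. Since $J_{s,1}^\top x_\perp=x_\perp+O(e^\gamma\|W\|)$, we also have
$$\delta\log\langle z_1\rangle=x_\perp\cdot\tilde U(x_\perp)+O(1/d)\quad\text{in }L^1.$$
By (7), the permanent is $1+O(d^{-1/2})$. Therefore
$$
\delta\Pi=\mathbb E\big[\mathcal M:\nabla\tilde U(x_\perp)-k\,x_\perp\cdot\tilde U(x_\perp)\big]+O(1/d),
$$
where
$$
\mathcal M=e^{-\gamma(1-s)}J_{s,1}^\top\,Y_1'\;\nabla\!\operatorname{perm}(Y_1'^\top Y_1)\;Y_s^\top.
$$
This matrix has rank at most $k$, and $\|\mathcal M-P\|\lesssim d^{-1/2}$. Lemma B.3(1) gives
$$
\delta\Pi=\Lambda(U)+\mathbb E[\mathcal M-P]:U_1+O(1/d).\tag{9}
$$

**Step 3: expanding $\mathcal M$.** Put
$$X_-=\int_0^sPE_rP\,\mathrm dr,\qquad X_+=\int_s^1PE_rP\,\mathrm dr,\qquad X=X_-+X_+=B+O(\|W\|),$$
and define $X'$ in the same way from $V'$.

The blocks $QE_rP$ and $PE_rQ$ involve only $W$. In (7) they carry an exponential weight in depth. By Cauchy–Schwarz they contribute $O(\|W\|/\sqrt{2+\gamma})$. Up to errors of the size allowed for $R$, we therefore have
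$$
Y_s=P+X_-,\qquad e^{-\gamma(1-s)}J_{s,1}^\top P=P+X_+^\top,\qquad Y_1=P+X,\qquad Y_1'=P+X'.
$$

Write $\operatorname{diag}$ and $\operatorname{off}$ for the diagonal and off-diagonal parts of a matrix. Then
$$
\nabla\!\operatorname{perm}(I+N)=(1+\operatorname{tr}N)I-\operatorname{diag}N+(\operatorname{off}N)^\top+O(\|N\|^2).
$$
Taking $N=X+X'^\top$ and multiplying out gives, up to the same errors,
$$
\mathcal M=(1+\operatorname{tr}X+\operatorname{tr}X')P+2(\operatorname{off}X)^\top+2\operatorname{off}X'.
$$
The right side does not depend on $s$. Let $\varphi$ be the expectation of its scalar coefficient, and let $G$ be the expectation of its off-diagonal part. Equation (9) and Lemma B.3(2) finish the proof. ∎

### C.3 Estimation of the noise

*Proof of Lemma 4.3.* First fix $(\gamma,B,\gamma',B',\vartheta)$. Expand $yy'K(Z_V(x)\cdot Z_{V'}(x'))$ as a power series in $\mathbf w=(W,W')$.

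By Hoeffding's decomposition, $\Gamma_{\rm off}-(1-1/n)\Gamma_{\rm pop}$ consists of a degenerate double average and two centered single averages. We bound the series that appear in each.

- At points of the cube, $|\eta||\eta'|=k\rho\rho'\lesssim d^{-1/2}$. By Lemma B.5 and Khintchine's inequality, the full series has $[\cdot]$-norm $O(d^{-k/2})$ in every fixed $L^p$.
- Integrate out $(x',y')$. By Lemma B.1, this averages over $|\eta'|\le c$ with total mass $O(\rho'^k)$. Lemma B.5 then bounds the resulting series by $O(\rho'^k\rho^k)$. Integrating out $(x,y)$ gives the same bound.

For $\|\mathbf w\|\le r_0/2$, each of the three averages is at most $\sum_q(r_0/2)^q$ times the norm of the corresponding average of $q$-th coefficients. These coefficients do not depend on $\mathbf w$. Apply (5) to each of them, use $r_0^q\|T_q\|\le[F]$, and sum the factors $2^{-q}$. For every fixed $p$,
$$
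\Big\|\sup_{\|\mathbf w\|\le r_0/2}\big|\Gamma_{\rm off}-(1-\tfrac1n)\Gamma_{\rm pop}\big|\Big\|_{L^p}\le C_p\Big(\frac{d^{-k/2}}n+\frac{(\rho\rho')^k}{\sqrt n}\Big).
$$
The supremum includes complex $\mathbf w$. By Markov's inequality, the same bound holds w.o.p. with $C_p$ replaced by $d^{\varepsilon/10}$.

The parameters that we fixed range over a set of dimension $2k^2+3$, and the functions are $d^{O(1)}$-Lipschitz in them. A net of polynomial size makes the bound uniform in these parameters for $\|\mathbf w\|\le r_0/3$.

Admissible pairs have $\|\mathbf w\|=o(r_0)$ by (2). Cauchy's estimate therefore bounds the gradient by a constant times
$$
d^{\varepsilon/10}e^\gamma\sqrt d\,\Big(\frac{d^{-k/2}}n+\frac{(\rho\rho')^k}{\sqrt n}\Big)
\lesssim d^{\varepsilon/10}(\rho\rho')^ke^\gamma\Big(\frac{d^{(k+1)/2}}n+\sqrt{\frac dn}\Big).
$$
The last bracket is $O(d^{-1-\varepsilon})$, which proves the first claim.

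For the second claim, fix $x$ and apply the same argument to the single average. Its series has $[\cdot]$-norm $O(d^{-k/2})$ in $L^p$. ∎

### C.4 Estimation of the memorization term

*Proof of Lemma 4.4.* Write $\mathbb E_n$ for the sample mean and $\|\cdot\|_n$ for the sample $L^2$ norm. By (5) and a net in $\varrho\in[0,\rho_*]$, w.o.p. the sample means of
$$\tilde\Phi(x_\perp)^{\otimes2},\qquad \xi_S\otimes\tilde\Phi(x_\perp+\varrho\xi_S),\qquad x_\perp\otimes\tilde\Phi(x_\perp+\varrho\xi_S)$$
are all within $d^{-2}$ of their expectations. In particular, Lemma B.3 gives $\|\tilde U(x_\perp)\|_n\lesssim\|U\|/\sqrt d$ for every field $U$.

Put $\rho(s)=e^{\gamma s}/\sqrt d$ and $z_s^*=x_\perp+\rho(s)\xi_S$. From (2) and (6) we obtain, in this order,
$$
|z_s-z_s^*|\lesssim d^{-1/2},\qquad\|\tilde U(z_s)\|_n\lesssim\rho(s)\|U\|,\qquad\|z_s-z_s^*\|_n\lesssim\zeta\rho(s).\tag{10}
$$
Also $|Q(z_1-x_\perp)|\lesssim\|W\|$, so $|z_1|=1+O(\zeta)$. The same estimates hold for $V'$.

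Pair the depth-$s$ component of the gradient with a field of norm $\|U\|\le1$. Since $(I-ZZ^\top)z_1=0$, the result is
$$
\frac1n\,\mathbb E_n\Big[\frac{K'(Z\cdot Z')}{|z_1||z_1'|}\;\delta z_1\cdot(I-ZZ^\top)(z_1'-z_1)\Big].
$$
The fraction equals $K'(1)+O(\zeta)$. By (7) and (10), both vectors have $\|\cdot\|_n$-norm $O(\rho)$. Up to errors $O(\zeta\rho)$ in that norm,
$$
\delta z_1=e^{\gamma(1-s)P}\tilde U(z_s^*),\qquad(I-ZZ^\top)(z_1'-z_1)=(\rho'-\rho)(\xi_S-k\rho\,x_\perp).
$$
So, up to $O(\zeta\rho^2/n)$, the pairing equals
$$
\frac{K'(1)(\rho'-\rho)}n\,\mathbb E_n\big[e^{\gamma(1-s)}\xi_S\cdot\tilde U(z_s^*)-k\rho\,x_\perp\cdot\tilde U(z_s^*)\big].
$$
Replace $\mathbb E_n$ by $\mathbb E$ and expand in $\rho(s)\xi_S$. Odd moments of $\xi_S$ vanish, so the mean is $\rho\,(\Lambda(U)+O(\rho^2))$. Lemma B.3(2) gives the first claim.

For the second claim, the pairing is at most a constant times $n^{-1}\max_i|\delta z_1||Z-Z'|$, and $|\delta z_1|\lesssim e^\gamma$. If $\|V-V'\|_\circ\le ce^{-\gamma}/2$, Lemma B.4 and Cauchy's estimate give $|Z-Z'|\lesssim e^\gamma\|V-V'\|_\circ$. Otherwise this inequality follows from $|Z-Z'|\le2$. ∎

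### C.5 Training dynamics

*Proof of Theorem 4.5.* Work on the events of Lemma 4.4 and of the first part of Lemma 4.3.

**Coordinates.** Let $e_d$ be the last basis vector and define
$$
\mathcal A(V)=\int_0^1\big[P\,\nabla\tilde V_s(e_d)P-(e_d\cdot V_s(e_d))P\big]\,\mathrm ds.
$$
This linear map has norm $O(1)$ and is constant on equivalence classes. It fixes depth-independent $k\times k$ matrices.

Write $\mathcal A(V_t)=\gamma_tP+B_t$ with $B_t$ traceless. Let $W_t$ be the representative of $V_t-\mathcal A(V_t)$ of smallest norm. All three are linear in $V_t$.

With $\bar\kappa=k!\kappa^2(1-1/n)$, set
$$
m_t=\bar\kappa\int_0^t\vartheta^{k+1}\rho_{t'}^k\,\mathrm dt',\qquad A_t=\int_0^tm_{t'}\rho_{t'}^k\,\mathrm dt'.
$$
Let $[0,T_0]$ be the maximal interval on which $t\le d^{2k}$, the triple $(\gamma_t,B_t,W_t)$ is admissible, and $|\gamma_t-A_t|\le1/2$. Since $A$ is nondecreasing, every pair $(V_t,V_{t'})$ with $t'\le t\le T_0$ is admissible. Also $A_t\lesssim\log d$ there. We show that the interval ends because $\rho_{T_0}=\rho_*$.

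**Time.** On this interval $\rho_t^k\asymp d^{-k/2}e^{kA_t}$.

If $\lambda=0$, then $\dot m=\bar\kappa\rho^k$ and $A=m^2/(2\bar\kappa)$. Hence
$$
T_0\lesssim d^{k/2}\int_0^\infty e^{-km^2/(2\bar\kappa)}\,\mathrm dm\lesssim d^{k/2},\qquad\int_0^{T_0}\rho_t^k\,\mathrm dt\lesssim\sqrt{\log d}.
$$

If $\lambda=1$, then $m_t\gtrsim d^{-k/2}$ for $t\ge1$. So $\dot A\gtrsim d^{-k}e^{kA}$, and $T_0\lesssim d^k$.

**Memorization.** Let $\mathcal D_t$ be the contribution of $\Gamma_{\rm diag}$ to (3). We claim that $\mathcal D_t\equiv\pi_tP+\mathcal D_t'$, where
$$
\int_0^t|\pi_{t'}|\,\mathrm dt'=o(1),\qquad\int_0^t\|\mathcal D_{t'}'\|\,\mathrm dt'\lesssim e^{3A_t}/d.\tag{11}
$$

If $\lambda=0$, Lemma 4.4 and $n\ge d^{k-1+\varepsilon}$ give
$$
|\pi_t|\lesssim\frac{t\rho_t^2}n\lesssim d^{-\varepsilon}e^{-(k-2)\gamma_t}\rho_t^k.
$$
The bound for $\|\mathcal D_t'\|$ has the additional factor $\zeta\lesssim d^{\varepsilon/2}e^{4\gamma_t}/d$. Integrating in time proves (11).

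If $\lambda=1$, take $\pi=0$. The second part of Lemma 4.4 and Fubini's theorem give
$$
\int_0^t\|\mathcal D\|\lesssim\frac{e^{2A_t}}n\int_0^t\|\dot V\|_\circ.
$$
Lemmas 4.2 and 4.3 give $\|\dot V\|_\circ\lesssim\dot A+\|\mathcal D\|+d^{-4k}$. Since $e^{2A_t}/n=o(1)$, it follows that $\int_0^t\|\mathcal D\|\lesssim e^{2A_t}(\log d)/n$. This also proves (11).

**Closing the bounds.** Apply the three coordinate maps to (3), and use Lemmas 4.2 and 4.3 together with (11). The part $\varphi P+G$ does not contribute to $W$. We obtain
$$
\|W_t\|\le C\int_0^t\sup_{t''\le t'}\frac{\|W_{t''}\|}{\sqrt{1+A_{t''}}}\,\mathrm dA_{t'}+\frac{Ce^{3A_t}}d,
$$
$$
\|B_t\|\le\int_0^t\Big(4\sup_{t''\le t'}\|B_{t''}\|+C\sup_{t''\le t'}\|W_{t''}\|\Big)\mathrm dA_{t'}+\frac{Ce^{3A_t}}d,
$$
and $|\gamma_t-A_t|\lesssim d^{-1/2}A_t+o(1)=o(1)$.

For large $C'$, the function $C'e^{3A+C'\sqrt{1+A}}/d$ is a strict supersolution of the first inequality. Here we use that its ratio to $\sqrt{1+A}$ is increasing. Since $A\lesssim\log d$, this gives $\|W_t\|\le d^{o(1)}e^{3A_t}/d$. Grönwall's inequality then gives $\|B_t\|\le d^{o(1)}e^{4A_t}/d$.

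So every condition defining $T_0$ holds strictly, except possibly $\rho\le\rho_*$. By continuity, $\rho_{T_0}=\rho_*$.

**The stopping time.** By (10) and Lemma 4.1, for $t\le T_0$ and every $x$ in the cube,
$$Z_{\nu_t}(x,1)=x+\rho_t\xi_S+O(d^{-1/2}).$$
Since $|\xi_S|=\sqrt k$, we get $T<T_0$ and $\rho_T=\rho_*/\sqrt k+O(d^{-1/2})$. This proves parts 1 and 2. Part 3 follows from Lemma 4.1. ∎

### C.6 Generalization

*Proof of Theorem 4.6.* Fix $x$ in the cube and an admissible pair. For $|\eta'|\le c$, (2) and Lemma B.4 give
$$z_1=x_\perp+\rho\xi_S+O(d^{-1/2}),\qquad z_1'=x_\perp'+\eta'+O(d^{-1/2}).$$
Using $K(t)=t^k+O(t^{k+2})$ and $\rho^2\le d^{-1/2}$, we obtain
$$
\mathbb E_{x_\perp'}K(Z\cdot Z')=\frac{(\rho\,\xi_S\cdot\eta')^k}{(1+\eta'\cdot\eta')^{k/2}}+O(\rho^{k-1}d^{-1/2}).
$$
By Lemma B.1,
$$
\mathbb E_{x',y'}\big[y'K(Z_V(x)\cdot Z_{V'}(x'))\big]=k!\,\kappa\,(\rho\rho')^k\big(\chi_S(x)+O(e^{-\gamma})\big).
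$$

Insert this and the second part of Lemma 4.3 into (4). The uniformity in that lemma allows the data-dependent encoders $V_T$ and $V_{t'}$. Define $c_T$ by
$$\alpha c_T=k!\,\kappa\,\rho_T^k\int_0^T\vartheta^{k+1}\rho_{t'}^k\,\mathrm dt'\asymp m_T\rho_T^k.$$
Then, w.o.p.,
$$
\Big|\frac{f_T(x)}{c_T}-\chi_S(x)\Big|\lesssim e^{-\gamma_T}+d^{\varepsilon/8}\,\mathcal E,\qquad
\mathcal E=\frac{d^{-k/2}\int_0^T\vartheta^{k+1}\,\mathrm dt'}{\sqrt n\;m_T\rho_T^k}.
$$
Recall that $e^{\gamma_T}\asymp d^{(k-1)/(8k)}\ge d^{1/10}$.

- If $\lambda=0$, then $T\lesssim d^{k/2}$ and $m_T\gtrsim1$. Since $k\ge5$,
$$\mathcal E\lesssim d^{(1-\varepsilon)/2-(k-1)/8}\le d^{-\varepsilon/2}.$$
- If $\lambda=1$, then $\dot A\le1$, so $T\ge1$ and $m_T\asymp\rho_T^k$. Hence
$$\mathcal E\lesssim d^{k/2-(k+3)/4-(k-1)/4}=d^{-1/2}.$$

Thus, for each $x$, we have $|f_T(x)/c_T-\chi_S(x)|\le d^{-\varepsilon/4}$ w.o.p., with failure probabilities uniform in $x$.

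By Fubini's theorem and Markov's inequality, w.o.p. over the sample this holds for all but a $d^{-D}$ fraction of the cube. On that set $\operatorname{sign}f_T=\chi_S$, which gives the bound on $L_{0-1}$.

By (4), $|f_T|/c_T\le d^{O(1)}$ everywhere. Taking $D$ large gives the $L^2$ bound. ∎

*Proof of Proposition 4.7.* Condition on the inputs. Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of the given space, with at most $n$ elements. The parities are orthonormal, so Bessel's inequality gives
$$\sum_S\sum_j\langle\psi_j,\chi_S\rangle^2\le n.$$
The squared distance from $\chi_S$ to the space is $1-\sum_j\langle\psi_j,\chi_S\rangle^2$. Averaging over $S$ proves the claim. ∎
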